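\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\mm}{\mathfrak{m}}

\begin{document}
\frenchspacing

\title[Generalized dry friction for many oscillators]
{Accuracy of the generalized dry friction control\\ for many oscillators with random frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Damping of $N$ linear oscillators by one bounded control is studied as $N\to\infty$, the frequencies being independent with a common bounded density. We ask how large the energy must be for the feedback of Ovseevich and Fedorov to be nearly time-optimal. The feedback is applied until the energy falls to the order $N^{14}$. For fixed $\beta\ge16$, with probability tending to one, its worst relative loss of time over initial energies at least $N^\beta$ is of exact order $\kappa^\beta$, where $\kappa=0.5818\ldots$ is the maximum of the Bessel function $J_1$. The proof uses a central limit theorem for trigonometric sums with random frequencies which holds for all coefficient vectors simultaneously.
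\end{abstract}

\maketitle

\section{Introduction}

Ovseevich and Fedorov \cite{OF,FO} found a feedback, the generalized dry friction, which, completed by two stages near the equilibrium, damps any non-resonant system of linear oscillators in asymptotically minimum time. In their theorem the number $N$ of oscillators is arbitrary but fixed, and the energy tends to infinity. The system is also fixed in the recent work \cite{DOM} on switchings of the optimal control. Here we ask what a large energy means when $N$ is large too. The proof in \cite{FO} averages over an $N$-dimensional torus, and a trajectory needs exponentially long time to fill such a torus.

For independent frequencies with a common bounded density the answer is much smaller than exponential. Consider the high energy stage of the control, continued down to energies of order $N^{14}$. For fixed $\beta\ge16$, with probability tending to one, its worst relative loss of time over energies $E\ge N^\beta$ lies between $c\kappa^\beta$ and $C\kappa^\beta$. Here $c,C>0$ are absolute constants and
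\[
\kappa=\max_{y>0}J_1(y)=0.5818\ldots
\]
Thus a polynomial energy gives any prescribed accuracy, and the worst loss tends to zero exactly when the energy is superpolynomial. If no oscillator carries a noticeable share of the energy, the loss tends to zero already for $E\ge N^{16}$, and the minimum time is asymptotic to $\sqrt{2\pi E}$. The precise statement is Theorem~\ref{final}.

\section{The problem statement}

We describe an oscillator $\ddot s_j+\omega_j^2s_j=u$ by the complex coordinate $x_j=\dot s_j+i\omega_js_j$. The system and its energy are
\begin{equation}\label{syst}
\dot x_j=i\omega_jx_j+u,\quad j=1,\dots,N,\quad |u|\le1,\qquad E(x)=\tfrac12|x|^2.
\end{equation}
The space $\C^N$ carries the real scalar product $(p,x)=\re\sum\bar p_jx_j$. For a set $S$ of indices, $p_S$ is the projection of $p$ to these coordinates. Let $d\xi$ be the Haar probability measure on $\TT^N=\{\xi\in\C^N:|\xi_j|=1\}$, and put
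\begin{equation}\label{H}
H(p)=\int_{\TT^N}|(p,\xi)|\,d\xi,\qquad \rho(x)=\max_{H(p)\le1}(p,x).
\end{equation}
These are the support function and the gauge of the limit shape $\Omega$ of the reachable sets, see \cite[Theorem~1]{FO}. The maximum is attained at the momentum $p(x)=\nabla\rho(x)$, and the generalized dry friction is $u=-\sign\re\sum p_j(x)$.

Put $\xi_j(t)=e^{-i\omega_jt}$. In the rotating coordinates $X_j=\xi_j(t)x_j$, which do not affect $\rho$, the motion is given by
\begin{equation}\label{motion}
\dot X=u\,\xi(t),\qquad u=-\sign(p(X),\xi(t)),\qquad \dot\rho=-|(p(X),\xi(t))|.
\end{equation}
Here $\sign0=[-1,1]$, and a motion is any absolutely continuous solution. Solutions exist by Filippov's theorem, and our estimates hold for each of them.

The minimum time $\tau(x)$ of steering $x$ to zero is the least $T$ such that
\begin{equation}\label{tau}
(p,x)\le H_T(p):=\int_0^T|(p,\xi(t))|\,dt\quad\text{for all }p.
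\end{equation}
For $T=\tau(x)$ equality holds for some $p\ne0$. We denote by $T(x)$ the time at which motion (\ref{motion}) from $x$ reaches the level $\rho=N^7$. We shall see that zero can be reached from this level in time $O(N^7)$, which is negligible for the states considered. We do not estimate the duration of the two particular low energy stages of \cite{OF}.

Throughout, $\omega_1,\omega_2,\dots$ are independent random variables with a fixed bounded density on $(0,\infty)$. ``With high probability'' means on an event whose probability tends to one as $N\to\infty$. The constants in $O$, $\ll$, $\asymp$ are absolute unless a subscript is shown, except that bounds for probabilities may depend on the density. The number $N$ is large in terms of all fixed parameters. The terms $o(1)$ are uniform in states, momenta, time intervals and motions.

\section{The method}

We average over \emph{windows}, that is, time intervals of length $W=N^q$, where $q\ge5$ is a fixed integer. The mean over a window is denoted by $\av{\cdot}$. A shift of time only rotates the coordinates of $p$ in $(p,\xi(t))$, so an estimate proved on $[0,W]$ for all momenta holds on all windows.

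There are three steps. First, the small coordinates of any momentum add to $(p,\xi(t))$ a nearly Gaussian term, nearly independent of the rest. Second, the large coordinates admit only near resonances of high order, whose total effect is comparable with that of one resonance among $q$ frequencies. Third, the loss of time is quadratic in the error of averaging. A single resonance shows that the resulting bound is sharp.

Central limit theorems with random frequencies and prescribed coefficients are known \cite{Be,BG}. In our problem the momentum depends on the frequencies, so all coefficients must be treated at once. Bourgain's theorem on random $\Lambda(p)$ sets \cite{Bo} has this uniformity, but compares norms only up to constant factors. From it we take the idea of weighing the entropy of sparse vectors against the randomness of the frequencies. We also use the products of Salem and Zygmund \cite{SZ} and random sparsification in the manner of Maurey \cite{Pi}. For fixed $N$, the smoothness and strict convexity of $\Omega$, as well as a Bessel integral for $H$, can be found in \cite{FO}.

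\section{The limit body in high dimension}

\begin{lemma}\label{body}
The following holds with constants independent of $N$.
\begin{itemize}
\item[A)] $H(p)\le|p|\ll H(p)$ and $|x|\le\rho(x)\ll|x|$.
\item[B)] $H$ is differentiable outside zero, and if $H(p)=1$, then
\[
H(p+h)-H(p)-(\nabla H(p),h)\ll|h|^{6/5}.
\]
\item[C)] For $x,x'\neq0$ the maximizer $p(x)$ is unique, $\nabla H(p(x))=x/\rho(x)$, and $|p(x)-p(x')|\ll|x-x'|/|x|$.
\item[D)] $p_j(x)$ is a real multiple of $x_j$, and $|p_j(x)|\ll|x_j|/|x|$.
\end{itemize}
\end{lemma}

\begin{proof}
A) is the Khintchine inequality.

B) For $|p|=1$ the characteristic function of $(p,\xi)$ is $\prod J_0(\lambda|p_j|)$. Since $|J_0(y)|\le(1+cy^2)^{-1/4}$ for some $c>0$, its modulus is at most $(1+c\lambda^2)^{-1/4}$. By Esseen's concentration inequality the set $\{|(p,\xi)|\le s\}$ has measure $O(s^{1/2})$. Hence $\int|(p,\xi)|^{-2/5}d\xi\ll1$. Now integrate the inequality
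\[
0\le|a+b|-|a|-b\sign a\le2|b|^{6/5}|a|^{-1/5},\qquad a=(p,\xi),\quad b=(h,\xi),
\]
and apply the Cauchy--Schwarz inequality.

C) Put $Z_p=\sum\bar p_j\xi_j$. Rotating all $\xi_j$ by a common angle, we see that $H(p)=\frac2\pi\int|Z_p|d\xi$. This is the limit of $F(p)=\frac2\pi\int(|Z_p|^2+\epsilon^2)^{1/2}d\xi$ as $\epsilon\to0$. For $\epsilon\le1$ the second derivative along $h$ satisfies
\[
F''(p)[h]\gg\int Q^2(|Z_p|^2+1)^{-3/2}d\xi,\qquad Q=\im Z_h\bar Z_p.
\]
Let $|p|\asymp1$. Then $\int Q^4d\xi\ll|h|^4$. If $\int Q^2d\xi\gg|h|^2$, the Paley--Zygmund and Chebyshev inequalities give a set of measure $\gg1$ where $|Q|\gg|h|$ and $|Z_p|\ll1$. In this case the last displayed integral is $\gg|h|^2$.

We may assume that $p$ is real. Write $h=h'+ih''$, and let $|p\wedge h|$ be the area of the parallelogram spanned by $p$ and $h$. Orthogonality of characters gives
\begin{equation}\label{Q}
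\int Q^2d\xi=\tfrac12|p\wedge h'|^2+\tfrac12\sum_{j<l}(h''_jp_l+h''_lp_j)^2+\Big(\sum_jh''_jp_j\Big)^2.
\end{equation}
So the preceding remark applies to real $h\perp p$ and to $h=ie_j$, where $e_j$ is a basis vector. Adding a real multiple of $p$ to $h$ does not change $Q$. Since $F$ is invariant under conjugation of any one coordinate,
\[
F''(p)[h]=F''(p)[h']+\sum_j(h_j'')^2F''(p)[ie_j]\gg|p\wedge h|^2.
\]
Suppose that $H(p)=H(p')=1$ and $(p,p')\ge0$. Integrating along $[p,p']$ and letting $\epsilon\to0$, we get
\begin{equation}\label{convex}
1-H\big((p+p')/2\big)\gg|p\wedge p'|^2\gg|p-p'|^2.
\end{equation}
The last step holds because $|1-t|\le H(p'-tp)$ for $t\ge0$.

The set of maximizers in (\ref{H}) is convex, so by (\ref{convex}) it is a point, which then depends continuously on $x$. The formula for $\nabla H$ is the Lagrange rule. For $x'$ close to $x$ and $p=p(x)$, $p'=p(x')$, inequality (\ref{convex}) gives $(p-p',x)\gg\rho(x)|p-p'|^2$, while $(p-p',x')\le0$. This proves the Lipschitz bound locally. It extends to $|x-x'|\le|x|/2$ by integration, and is trivial otherwise.

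D) By uniqueness, $p(x)$ commutes with reflections in each coordinate plane. This gives the first claim. For the second, apply C) to the vector $x'$ obtained by changing the sign of $x_j$.
\end{proof}

\section{Averaging in polynomial time}

\subsection{Resonances of low order}

Let $k^1,\dots,k^r\in\Z^s$ be linearly independent. The probability that some $s$ frequencies with distinct indices form a vector $\omega'$ with $|k^l\cdot\omega'|\le\epsilon_l$ for all $l$ is
\begin{equation}\label{count}
O_r(N^s\epsilon_1\cdots\epsilon_r).
\end{equation}
To see this, choose a nonzero $r\times r$ minor and condition on the other $s-r$ frequencies.

In particular, with high probability $|k\cdot\omega|\ge N^{-9/2}$ whenever $0<\|k\|_1\le4$. The Montgomery--Vaughan inequality \cite{MV} states that for $d$-separated real $\lambda_r$ the mean of $|\sum c_re^{i\lambda_rt}|^2$ over an interval of length $W$ differs from $\sum|c_r|^2$ by at most $2\pi(dW)^{-1}\sum|c_r|^2$. Hence on any interval of length at least $N^5$ the Gram matrix of the characters $\xi^k=\prod\xi_j^{k_j}$, $\|k\|_1\le2$, lies between $1/2$ and $2$. By duality, for any function $G$,
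\begin{equation}\label{bessel}
\sum_{\|k\|_1\le2}|\av{\xi^kG}|^2\le2\av{|G|^2}.
\end{equation}
The second and fourth moments of $(p,\xi(t))$ on such an interval are $\asymp|p|^2$ and $\ll|p|^4$. By H\"older's inequality,
\begin{equation}\label{rough}
H_{T'}(p)-H_T(p)\asymp(T'-T)|p|\quad\text{if }T'-T\ge N^5.
\end{equation}
In view of (\ref{tau}), $\tau(x)\asymp\rho(x)$ for $\rho(x)\ge N^6$.

\subsection{A central limit theorem for all momenta}

By a \emph{product of length} $s\ge1$ we mean a function $G=\prod_{j\in S}g_j$, where $|S|=s$ and each factor has one of the forms
\[
g_j=e^{i(a_j,\xi_j(t))},\qquad g_j=\frac{1+i(a_j,\xi_j(t))}{(1+|a_j|^2)^{1/2}},\qquad a_j\in\C,\quad|a_j|\le N.
\]
This class is closed under complex conjugation. In this subsection the window is $[0,W]$.

\begin{lemma}\label{few}
With high probability, for every $s$ and every product $G$ of length $s$, there are at most $4s$ indices $j\notin S$ with $|\av{\xi_jG}|>1/N$.
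\end{lemma}

\begin{proof}
The factors are bounded by $1$ and $1$-Lipschitz in $a_j$. Moving each $a_j$ to a $(2N^2)^{-1}$-net of the disc changes $G$ by at most $1/(2N)$. There are $(O(N^7))^s$ products with parameters in the net. Fix one, and condition on $\omega_j$, $j\in S$. By Plancherel's theorem $\int|\av{e^{-i\omega t}G}|^2d\omega\le2\pi/W$. So the events $|\av{\xi_jG}|>1/(2N)$, $j\notin S$, which are independent, have probability $O(N^2/W)=O(N^{-3})$. At least $4s$ of them occur with probability $(O(N^{-2}))^{4s}$. The total probability of failure is $\sum_{s\ge1}(O(1/N))^s=o(1)$.
\end{proof}

\begin{theorem}\label{clt}
For any $K\ge1$ and $\epsilon>0$ there is an integer $m$ such that, with high probability,
\[
\big|\av{e^{i(b,\xi)}}-e^{-|b_{S^c}|^2/4}\av{e^{i(b_S,\xi)}}\big|\le\epsilon
\]
for all $b\in\C^N$ with $|b|\le K$ and all sets $S$ containing the indices of the $m$ largest numbers $|b_j|$.
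\end{theorem}

\begin{proof}
We work on the event where the Gram matrix bound and Lemma~\ref{few} hold. Let $b\neq0$, and renumber the oscillators so that $|b_1|\ge|b_2|\ge\dots$; put $b_j=0$ for $j>N$. It suffices to treat $S=\{1,\dots,m\}$, since this case, applied to $b$ and to $b_S$, gives the general one with $2\epsilon$.

\emph{Reduction to products.} Take $m=m_0^2$ with $m_0$ large, and put
\[
f_j=(b_j,\xi_j),\qquad G_n=e^{i(f_1+\dots+f_{m_0})}\prod_{m_0<j\le n}(1+if_j),\qquad |G_n|\le e^{K^2/2}.
\]
We have $e^{iy}=(1+iy)e^{-y^2/2+O(|y|^3)}$ for small $y$, and $|b_j|\le Km_0^{-1/2}$ for $j>m_0$. By the Gram matrix bound, $\sum_{m_0<j\le n}(f_j^2-|b_j|^2/2)$ has mean square $O_K(1/m_0)$. Therefore
\[
\av{e^{i(f_1+\dots+f_n)}}=\exp\Big(-\frac14\sum_{m_0<j\le n}|b_j|^2\Big)\av{G_n}+O_K(m_0^{-1/2}).
\]
Taking $n=N$ and $n=m$, we see that it remains to make $\av{G_N-G_m}$ small.

Let $n=2^rm<N$, $I=\{j\le N:n<j\le2n\}$ and $A=A_{2n}=\sum_{j\le2n}|b_j|$. For $a=(a_l)_{m_0<l\le2n}$ let $G(a)$ be the product $G_{2n}$ with $a_l$ in place of $b_l$. Upper indices of $G$ will mark omitted factors. Take $a_l=b_l$ for $l\le n$ and $a_l=sb_l$ for $l>n$, where $0\le s\le1$. Then
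\begin{equation}\label{path}
\Big|\frac d{ds}\av{G(a)}\Big|\le|b_n|\sum_{\pm}\sum_{j\in I}|\av{\xi_j^{\pm1}G^j(a)}|.
\end{equation}
The two signs are treated alike, so we consider the vector $P(a)$ with coordinates $P_j(a)=\av{\xi_jG^j(a)}$, $j\in I$. Since $|G^j(a)-G(a)|\le|a_j|e^{K^2/2}$, inequality (\ref{bessel}) gives $|P(a)|\ll_K1$. We show that $P(a)$ is concentrated on few coordinates.

\emph{Sparsification.} Fix $V\ge3K^2$ and put $\eta=V/A$. Define a random vector $a'$ with independent coordinates, the frequencies being fixed. If $0<|a_l|\le\eta/2$, then $a_l'=\eta a_l/|a_l|$ with probability $|a_l|/\eta$, and $a_l'=0$ otherwise. For other $l$ put $a_l'=a_l$. Then $\mathbf Ea'=a$, the mean number of nonzero coordinates is at most $2A^2/V$, and
\[
\mathbf E\prod_l(1+|a_l'|^2)\le\exp(|a|^2+\eta A)\le e^{K^2+V}.
\]
As $A\le K\sqrt{2n}$, we have $|a_j|\le K/\sqrt n\le\eta/2$ for all $j\in I$.

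The map $P$ is affine in each coordinate, so $\mathbf EP(a')=P(a)$. By the Efron--Stein inequality (the variance is at most the sum of the mean variances in the separate coordinates),
\[
\mathbf E|P(a')-P(a)|^2\le\eta^2\sum_{j\in I}\ \sum_{l\ne j,\ 0<|a_l|\le\eta/2}\ \sum_\pm\mathbf E|\av{\xi_j\xi_l^{\pm1}G^{jl}(a')}|^2.
\]
The event $a_j'=a_l'=0$ has probability at least $1/4$ and is independent of $G^{jl}(a')$. On it, $G^{jl}(a')=G(a')$. So we may replace $G^{jl}(a')$ by $G(a')$ at the cost of a factor $4$. Each character occurs at most twice, and (\ref{bessel}) yields $\mathbf E|P(a')-P(a)|^2\ll\eta^2e^{K^2+V}$.

By Markov's inequality some realization $a'$ has at most $8A^2/V$ nonzero coordinates and satisfies
\[
|P(a')-P(a)|\ll_{K,V}1/A,\qquad \prod_l(1+|a_l'|^2)\ll_{K,V}1.
\]
Then $G(a')$ is a bounded multiple of a product of length at most $m_0+8A^2/V$. By Lemma~\ref{few}, $|P_j(a')|\ll_{K,V}1/N$ outside a set of at most $5(m_0+8A^2/V)$ indices. On this set we use $|P(a)|\ll_K1$ and the Cauchy--Schwarz inequality. Altogether
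\[
\sum_{j\in I}|P_j(a)|\le O_K\big(\sqrt{m_0}+A/\sqrt V\big)+O_{K,V}\big(\sqrt n/A+n/N\big).
\]

\emph{Summation.} Since $|b_n|\le\min(A/n,K/\sqrt n)$, inequality (\ref{path}) gives
\[
|\av{G_{2n}-G_n}|\le O_K\Big(\sqrt{\frac{m_0}{n}}+\frac{A_{2n}^2}{n\sqrt V}\Big)+O_{K,V}(n^{-1/2}).
\]
By Hardy's inequality the sum of $A_{2n}^2/n$ over $n=2^rm$ is $\ll\sum_\nu(A_\nu/\nu)^2\ll K^2$. Hence $|\av{G_N-G_m}|\le O_K(m_0^{-1/2}+V^{-1/2})+O_{K,V}(1/m_0)$. We choose first $V$ and then $m_0$.
\end{proof}

\subsection{Resonances of high order}

For $b\in\C^S$ the Fourier coefficients of $e^{i(b,\xi)}$ on $\TT^S$ are
\begin{equation}\label{coef}
c_b(k)=\prod_{j\in S}i^{|k_j|}J_{|k_j|}(|b_j|)e^{-ik_j\arg b_j}.
\end{equation}
We need the classical bound $|J_\nu(y)|\le y/2$ for integer $\nu\ge1$, and Landau's bounds \cite{La}, valid for $y>0$:
\begin{equation}\label{landau}
|J_\nu(y)|\le0.6749\,\nu^{-1/3}\quad(\nu>0),\qquad |J_\nu(y)|\le0.7858\,y^{-1/3}\quad(\nu\ge0).
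\end{equation}
In particular $|J_\nu|<0.54<\kappa$ for $\nu\ge2$. Let $k\ne0$. According as $k$ is nonzero or zero at the largest coordinate of $b$, we get one of the two bounds in
\[
|c_b(k)|\le\mm(\|b\|_\infty),\qquad \mm(y)=\max\Big\{\sup_{\nu=1,2,\dots}|J_\nu(y)|,\ |J_0(y)|\min(\kappa,y/2)\Big\}.
\]
The same estimates give $\mm(y)\le\min(y,y^{-1/3})$ and $\mm\le\max(|J_1|,0.54)$. For $y>0$ the function $|J_1|$ attains the value $\kappa$ only at $y=1.84\ldots$, and this maximum is nondegenerate. By the Laplace method,
\begin{equation}\label{laplace}
\int_0^\infty\mm(y)^n(y^{-1}+y^{-2})\,dy\ll\kappa^n/\sqrt n,\qquad n\ge3.
\end{equation}

Call a subgroup $L\subset\Z^S$ \emph{sparse} if any $r$ linearly independent vectors of $L$ together involve at least $qr$ coordinates.

\begin{lemma}\label{lattice}
Let $L\subset\Z^S$ be sparse, and let $\nu_k$ be a finitely supported sequence with $|\nu_k|\le1$. For $K>1$ and $p\in\C^N$ put
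\[
\widetilde R(p)=\int_{1/K}^Ke^{-\lambda^2|p_{S^c}|^2/4}\sum_{k\in L\setminus0}\nu_kc_{\lambda p_S}(k)\,\frac{d\lambda}{\lambda^2}.
\]
Then $|\widetilde R(p)|\ll\kappa^q|p|/q$, $|\nabla\widetilde R(p)|\ll\kappa^q$, and $|\nabla\widetilde R(p)|\ll_q|p_S|/|p_{S^c}|$.
\end{lemma}

\begin{proof}
We may assume that $L\ne0$. By Edmonds' theorem \cite{Ed}, a finite family of vectors of rank $d$ contains $q$ disjoint bases if and only if at least $qr$ of its members lie outside any subfamily of rank $d-r$, for every $r$. For the coordinate functionals on $L\otimes\mathbb Q$ this condition follows from sparseness. So $S$ splits into sets $S_1,\dots,S_q$ such that each map $k\mapsto k_{S_l}$ is injective on $L$. Put $z_l=\|p_{S_l}\|_\infty$ and $n=q-2$.

The coefficient $c_{\lambda p_S}(k)$ is a product of $q$ coefficients corresponding to the sets $S_l$, and $k_{S_l}\ne0$ if $k\ne0$. By injectivity and Parseval's identity, each factor has norm at most $1$ in $\ell^2(L)$. We apply the Cauchy--Schwarz inequality to two factors and bound the others by $\mm(\lambda z_l)$. By H\"older's inequality and (\ref{laplace}),
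\[
|\widetilde R(p)|\le\int_0^\infty\prod_{l=1}^n\mm(\lambda z_l)\frac{d\lambda}{\lambda^2}\ll\frac{\kappa^n}{\sqrt n}\prod_{l=1}^nz_l^{1/n}\le\frac{\kappa^n}{n}|p|.
\]

Now differentiate along $h$, and put $S_0=S^c$, $\sigma=|p_{S^c}|$. The derivative of the $l$th factor has norm at most $\lambda|h_{S_l}|$ in $\ell^2(L)$. The derivative of the Gaussian factor is at most $\lambda|h_{S_0}|e^{-\lambda^2\sigma^2/8}$. So the derivative of $\widetilde R$ is a sum of $q+1$ terms, the $l$th of which is bounded by
\[
|h_{S_l}|\int_0^\infty e^{-\lambda^2\sigma^2/8}\prod_{l'}\mm(\lambda z_{l'})\frac{d\lambda}\lambda,
\]
where the product has $n$ factors. The integral is $O(\kappa^n/\sqrt n)$, and $\sum|h_{S_l}|\le\sqrt{q+1}\,|h|$. This proves the second bound. As $\mm(y)\le y$, the integral is also $O_q((|p_S|/\sigma)^n)$. Together with the second bound this gives the third.
\end{proof}

\subsection{The support function}

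Put $R(p)=\av{|(p,\xi)|}-H(p)$. Fix a sequence $\gamma_N\to0$, and call a vector $p$ \emph{spread} if $\|p\|_\infty\ll\gamma_N|p|$.

\begin{theorem}\label{support}
With high probability, the following holds on every window for all $p,p'$ with $H(p),H(p')\le2$.
\begin{itemize}
\item[A)] $|R(p)|\ll\kappa^q/q$.
\item[B)] $|R(p)-R(p')|\ll\kappa^q|p-p'|+o(1)$.
\item[C)] If $p$ and $p'$ are within distance $r$ of a spread vector $p^0$ with $H(p^0)=1$, then $|R(p)-R(p')|\ll_qr|p-p'|+o(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a large $K$. The identity $|y|=\frac2\pi\int_0^\infty(1-\cos\lambda y)\lambda^{-2}d\lambda$ and the bound for second moments give
\[
R(p)=-\frac2\pi\re\int_{1/K}^K\Big(\av{e^{i\lambda(p,\xi)}}-\prod_jJ_0(\lambda|p_j|)\Big)\frac{d\lambda}{\lambda^2}+O(1/K).
\]
Let $S$ be a set of $2m$ indices containing those of the $m$ largest coordinates of $p$ and of $p'$. Take $m=m(K)$ large. With errors at most $K^{-2}$ we can replace $\av{e^{i\lambda(p,\xi)}}$ by $e^{-\lambda^2|p_{S^c}|^2/4}\av{e^{i\lambda(p_S,\xi)}}$, by Theorem~\ref{clt}, and $\prod_{j\notin S}J_0(\lambda|p_j|)$ by $e^{-\lambda^2|p_{S^c}|^2/4}$. With the same error we truncate the Fourier series of $e^{i\lambda(p_S,\xi)}$ to a cube $\|k\|_\infty\le M(K)$.

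Let $L$ be generated by the vectors of this cube with $|k\cdot\omega|\le W^{-1}\log N$. The other vectors of the cube satisfy $|\av{\xi^k}|\le2/\log N$. Put $\nu_k=\av{\xi^k}$ in the cube and $\nu_k=0$ outside. Then $R=-\frac2\pi\re\widetilde R+O(1/K)$ at both points $p$ and $p'$.

With high probability $L$ is sparse for every $S$. Indeed, after $S$ is ordered there are $O_K(1)$ possible sets of generators. For each set generating a non-sparse group, fix $r$ independent integer combinations of the generators which involve $s<qr$ coordinates. They satisfy $|k\cdot\omega|\ll_KW^{-1}\log N$. By (\ref{count}) this happens for some $S$ with probability $O_K(N^{s-qr}\log^rN)=o(1)$.

Now A) and B) follow from Lemma~\ref{lattice} on letting $K\to\infty$ sufficiently slowly. If $r\ge|p^0|/4$, then C) follows from B). Otherwise every point $\tilde p$ of $[p,p']$ has $|\tilde p_S|\le r+o(1)$ and $|\tilde p_{S^c}|\gg1$, and the third bound of the lemma applies.
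\end{proof}

\section{Control in the high energy zone}\label{high}

We put $\delta=\kappa^q$ and work on the event where (\ref{rough}) holds and Theorem~\ref{support} holds for the values of $q$ in use.

\subsection{Motion within one window}

\begin{lemma}\label{velocity}
Let $H(p)=1$ and $v=-\av{u\xi}$, where $|u|\le1$. Suppose that $(p,v)\ge\av{|(p,\xi)|}-O(1/N)$. Then $|v-\nabla H(p)|\ll\delta$. If $p^0$ is spread and $H(p^0)=1$, then also $|v-\nabla H(p)|\ll_q|p-p^0|+o(1)$.
\end{lemma}

\begin{proof}
Since $(p+h,v)\le\av{|(p+h,\xi)|}$, Lemma~\ref{body}B gives
\[
(v-\nabla H(p),h)\le O(|h|^{6/5})+R(p+h)-R(p)+O(1/N).
\]
Direct $h$ along $v-\nabla H(p)$, apply Theorem~\ref{support}, and let $|h|\to0$ sufficiently slowly.
\end{proof}

Consider a motion (\ref{motion}) from $x$, and write $X_n=X(nW)=\rho_n\phi_n$, where $\rho_n=\rho(X_n)$. Put $p_n=p(X_n)$, and let $v_n=-\av{u\xi}$ on $[nW,(n+1)W]$, so that $X_{n+1}=X_n-Wv_n$. Suppose that $\rho_n\ge N^2W$. As $|\xi|=\sqrt N$, Lemma~\ref{body}C shows that in this window
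\begin{equation}\label{frozen}
|(p(X(t))-p_n,\xi(t))|\ll NW/\rho_n\le1/N.
\end{equation}
By (\ref{motion}) and (\ref{rough}) it follows that
\begin{equation}\label{step}
\rho_n-\rho_{n+1}\asymp W.
\end{equation}
For $q=5$ this shows that the feedback cannot stall above the level $N^7$, and that $T(x)\ll\rho(x)$.

By (\ref{frozen}), Lemma~\ref{velocity} applies to $p_n$ and $v_n$. Since $X_{n+1}=(\rho_n-W)\phi_n-W(v_n-\phi_n)$, we obtain
\begin{equation}\label{drift}
|v_n-\phi_n|\ll\delta,\qquad |\phi_{n+1}-\phi_n|\ll\frac W{\rho_n}|v_n-\phi_n|.
\end{equation}

\subsection{Comparison with the optimal control}

Let $\rho_0\ge N^{q+3}$, $\tau=\tau(x)$, and let $n_*$ be the first index with $\rho_n<\rho_0/N$. By (\ref{step}), $W/\rho_n\ll\log(\rho_n/\rho_{n+1})$ for $n<n_*$. So (\ref{drift}) and Lemma~\ref{body}C give
\begin{equation}\label{log}
|p_n-p_0|\ll|\phi_n-\phi_0|\ll\delta\log(\rho_0/\rho_n).
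\end{equation}
Let $w_n=\av{\xi\sign(p_0,\xi)}$ on the $n$th window. This vector corresponds to the extremal of the maximum principle with momentum $p_0$. By Lemma~\ref{velocity}, $|w_n-\phi_0|\ll\delta$, and by (\ref{frozen}), $(p_n,w_n-v_n)\le O(1/N)$. Therefore
\[
(p_0,w_n-v_n)\le|p_0-p_n|\,|w_n-v_n|+O(1/N)\ll\delta^2\big(1+\log(\rho_0/\rho_n)\big)^2.
\]
We multiply by $W$, sum over $n<n_*$, and use (\ref{step}):
\[
H_{n_*W}(p_0)-(p_0,x-X_{n_*})\ll\delta^2\int_0^{\rho_0}\big(1+\log(\rho_0/r)\big)^2dr\ll\delta^2\rho_0.
\]
Here $(p_0,x)\le H_\tau(p_0)$ and $|(p_0,X_{n_*})|\le\rho_0/N$. By (\ref{rough}), $n_*W\le\tau+O(\delta^2\rho_0)$. The rest of the motion takes time $O(\rho_0/N)$.

Next, Theorem~\ref{support}A and (\ref{rough}) show that $H_\tau(p)=\tau H(p)(1+O(\delta/q))$ for all $p$. By (\ref{tau}), the maximum of $(p,x)/H_\tau(p)$ equals $1$, while that of $(p,x)/H(p)$ equals $\rho(x)$. Recalling that $\tau\asymp\rho_0$, we have proved the following.

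\begin{theorem}\label{upper}
Let $q\ge5$ be a fixed integer. With high probability, for all $x$ with $\rho(x)\ge N^{q+3}$,
\[
T(x)/\tau(x)\le1+O(\kappa^{2q}),\qquad \rho(x)/\tau(x)=1+O(\kappa^q/q).
\]
\end{theorem}

\subsection{States with spread energy}

\begin{theorem}\label{spread}
With high probability, each of $T(x)$, $\tau(x)$, $\rho(x)$ equals $(1+o(1))\sqrt{2\pi E(x)}$, uniformly over spread states with $\rho(x)\ge N^8$.
\end{theorem}

\begin{proof}
Take $q=5$. The momentum $p_0$ is spread by Lemma~\ref{body}D. So Lemma~\ref{velocity} gives $|v_n-\phi_n|\ll|\phi_n-\phi_0|+o(1)$ and $|w_n-\phi_0|=o(1)$. Fix $\epsilon>0$. The sum of $W/\rho_n$ over the indices with $\rho_n\ge\epsilon\rho_0$ is $O_\epsilon(1)$. By (\ref{drift}) and Gronwall's lemma, $|\phi_n-\phi_0|=o(1)$ for these indices, whence $\rho_n-\rho_{n+1}=(1+o(1))W$. The rest of the motion takes time $O(\epsilon\rho_0)$. Since $\epsilon$ is arbitrary, $T(x)=(1+o(1))\rho_0$.

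Further, $(p_0,w_n)=1+o(1)$ on every window. Hence $\rho_0\le H_\tau(p_0)=(1+o(1))\tau$, while $\tau\le T(x)+O(N^7)$.

Finally, by the Lindeberg theorem $H(p)=(1+o(1))|p|/\sqrt\pi$ for spread $p$. The inequalities $|x|^2/H(x)\le\rho(x)\le|p_0||x|$ now give $\rho(x)=(1+o(1))\sqrt\pi\,|x|$.
\end{proof}

\section{Resonant motion}

We show that both bounds of Theorem~\ref{upper} are sharp. Let $m\ge12$ be a fixed multiple of $4$ exceeding a sufficiently large absolute constant. Put $q=m-4$, $W=N^q$, $\delta=\kappa^q$ and $\tau=N^{m-1}$.

\subsection{An isolated resonance}

Let $k=(1,\dots,1,-1,\dots,-1)\in\Z^m$ have zero sum. Choose $m$ disjoint groups of $\lfloor N/m\rfloor$ indices, and count the tuples $S$, with one index from each group, such that
\begin{equation}\label{res}
|k\cdot\omega_S|\le N^{1/2-m}.
\end{equation}
The density of $k\cdot\omega_S$ is the autocorrelation of a bounded density, so it is continuous and positive at zero. Hence the count has mean of order $N^{1/2}$. Two distinct tuples satisfy (\ref{res}) together with probability $O(N^{1-2m})$. Disjoint tuples are independent, and there are $O(N^{2m-1})$ overlapping pairs. So the variance is $O(N^{1/2})$. (In this paragraph the constants depend on $m$ and on the density.) With high probability such a tuple $S$ exists, and we fix one.

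Consider vectors $k'\notin\Z k$ with entries bounded by $M$, supported on $S$ and at most two other indices. By (\ref{count}) with $r=2$ and $s=m+2$, the probability that $|k'\cdot\omega|\le N^{-4}$ for some such $k'$ and some tuple satisfying (\ref{res}) is $O_{m,M}(N^{-3/2})$. We exclude this event, letting $M\to\infty$ slowly. Then on each window in $[0,\tau]$ we have $\av{\xi^{k'}}=O(N^{-2})$, whereas $\xi^k(t)=1+O(N^{-1/2})$.

Let $\Gamma$ be the torus $\{\xi\in\TT^S:\xi^k=1\}$ with its Haar measure. Let $\psi$ be continuous on $\TT^S$, and let $Y=(h,\xi)$, where $h_S=0$ and $|h|\ll1$. Then on these windows
\begin{equation}\label{three}
\av\psi=\int_\Gamma\psi+o(1),\qquad\av{\psi Y}=o(1),\qquad\av{\psi Y^2}=\frac{|h|^2}2\int_\Gamma\psi+o(1).
\end{equation}
For trigonometric polynomials $\psi$ this follows by expansion, since $\|h\|_1^2\ll N$. By approximation it holds uniformly for $\psi$ in any compact subset of $C(\TT^S)$.

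\subsection{The initial state}

For $p=(z_je^{i\theta_j})_{j\in S}$, formula (\ref{coef}) gives
\[
H_\Gamma(p):=\int_\Gamma|(p,\xi)|=H(p)-\frac4\pi\sum_{\nu\ge1}\cos(\nu\,k\cdot\theta)\int_0^\infty\prod_{j\in S}J_\nu(\lambda z_j)\frac{d\lambda}{\lambda^2}.
\]
Let $p^*$ be supported on $S$, with $z_j=m^{-1/2}$ and $k\cdot\theta=3\pi/4$. At $p^*$ the last integral equals $m^{-1/2}I_\nu$, where $I_\nu=\int_0^\infty J_\nu(y)^my^{-2}dy$. The Laplace method gives $I_1\asymp\kappa^m/\sqrt m$. By (\ref{landau}), $I_\nu\ll(0.6749\,\nu^{-1/3})^{m-2}$, so $\sum_{\nu\ge2}\nu I_\nu\ll0.54^m$. As $m$ is large, the first term dominates:
\begin{equation}\label{defect}
H_\Gamma(p^*)-H(p^*)\asymp\frac\delta m,\qquad\sum_{j\in S}k_j\frac{\partial H_\Gamma}{\partial\theta_j}(p^*)\asymp\delta.
\end{equation}

We take the initial state
\[
x=\int_0^\tau\xi(t)\sign(p^*,\xi(t))\,dt.
\]
It can be steered to zero in time $\tau$, and $(p^*,x)=H_\tau(p^*)$. Therefore $\tau(x)=\tau$ and, by (\ref{rough}), $|x|\asymp\tau$. The zero set of $(p^*,\xi)$ has measure zero in $\Gamma$. So (\ref{three}) gives $x_S/\tau=\nabla H_\Gamma(p^*)+o(1)$, and
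\begin{equation}\label{lowrho}
\frac{\rho(x)}\tau-1\ge\frac{(p^*,x)}{\tau H(p^*)}-1=\frac{H_\Gamma(p^*)}{H(p^*)}-1+o(1)\gg\frac\delta m.
\end{equation}

Let us compare $p^*$ with the momentum $p_0=p(x)$ chosen by the feedback. Lemma~\ref{velocity} gives $|x/\tau-\nabla H(p^*)|\ll\delta$, whence $|p_0-p^*/H(p^*)|\ll\delta$ by Lemma~\ref{body}C. In particular $|(p_0)_S|\asymp1$. The vector $d=(ik_jx_j/\tau)_{j\in S}$ has length $O(1)$ and is orthogonal to $p_0$ by Lemma~\ref{body}D. By (\ref{defect}), $|(d,p^*)|\gg\delta$. Hence $|p^*\wedge(p_0)_S|\gg\delta$.

Let $c_0$ be a small absolute constant. By (\ref{step}), (\ref{drift}) and Lemma~\ref{body}C, we have $\rho_n\ge\rho_0/2$ and $|p_n-p_0|\ll c_0\delta$ for $nW\le c_0\tau$. So for these $n$ the vector $a=(p_n)_S$ satisfies
\begin{equation}\label{angle}
|a|\ll1,\qquad|p^*\wedge a|\gg\delta,\qquad|p_n-a|\ll\delta.
\end{equation}

\subsection{The loss of time}

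Let $h$ be the component of $a$ orthogonal to $p^*$, so that $|h|\gg\delta$. Put $Q=\im Z_a\bar Z_{p^*}=\im Z_h\bar Z_{p^*}$. Polynomials in $\xi,\bar\xi$ of degree less than $m$ have the same mean on $\Gamma$ and on $\TT^S$. All coordinates of $p^*$ have modulus $m^{-1/2}$, so formula (\ref{Q}), after a rotation, gives $\int_\Gamma Q^2\ge|h|^2/4$. Also $\int_\Gamma Q^4\ll|h|^4$. Consequently the inequalities $|Q|\gg\delta$ and $|Z_a|,|Z_{p^*}|\ll1$ hold on a subset of $\Gamma$ of measure $\gg1$.

Since $\sum k_j=0$, this subset is invariant under the rotations $\xi\mapsto e^{i\varphi}\xi$. On one orbit, let $\alpha\in(0,\pi)$ be the angle between $Z_a$ and $Z_{p^*}$. The inequalities $(a,\xi)<0<(p^*,\xi)$ hold on an arc of length $\alpha\gg\delta$. On its middle third,
\[
(p^*,\xi)\ge\tfrac13|Z_{p^*}|\sin\alpha=\frac{|Q|}{3|Z_a|}\gg\delta,
\]
and likewise $-(a,\xi)\gg\delta$. So for an absolute $c_1>0$ the set where $(p^*,\xi)\ge2c_1\delta$ and $(a,\xi)\le-2c_1\delta$ has measure $\gg\delta$ in $\Gamma$.

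Let $\chi$ be continuous and monotone, equal to $0$ on $(-\infty,c_1\delta]$ and to $1$ on $[2c_1\delta,\infty)$. We apply (\ref{three}) on the $n$th window to
\[
\psi=\chi((p^*,\xi))\,\chi(-(a,\xi)),\qquad Y=(p_n-a,\xi).
\]
Then $\av\psi\gg\delta$. With respect to the probability measure proportional to $\psi\,dt$, the function $Y$ has mean $o(1)$ and, by (\ref{angle}), variance $O(\delta^2)$. By the one-sided Chebyshev inequality, $Y<c_1\delta/2$ with probability $\gg1$.

Thus on a fraction $\gg\delta$ of the window we have $(p^*,\xi)\ge c_1\delta$ and $(p_n,\xi)<-c_1\delta/2$. There $u=1$ by (\ref{frozen}), whereas the optimal control is $-1$. The function $|(p^*,\xi)|+u(p^*,\xi)$ is nonnegative at all times, and we have shown that its mean is $\gg\delta^2$ on each of these windows. For $T=T(x)\ge c_0\tau-W$ this gives
\[
\delta^2\tau\ll\int_0^T\big(|(p^*,\xi)|+u(p^*,\xi)\big)dt=H_T(p^*)-H_\tau(p^*)+(p^*,X(T)).
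\]
The last term is $O(N^7)$, so $T-\tau\gg\delta^2\tau$ by (\ref{rough}). Together with (\ref{lowrho}) this proves the next theorem.

\begin{theorem}\label{lower}
Let $m$ be a fixed, sufficiently large multiple of $4$. With high probability there is a state $x$ with $E(x)\asymp N^{2m-2}$ such that, for every motion from $x$,
\[
T(x)/\tau(x)-1\gg\kappa^{2m},\qquad\rho(x)/\tau(x)-1\gg\kappa^m/m.
\]
\end{theorem}

\section{The final result}

\begin{theorem}\label{final}
Let the frequencies of system \textup{(\ref{syst})} be independent with a fixed bounded density on $(0,\infty)$. Let $\tau(x)$ be the minimum damping time, and let $T(x)$ be the time in which the generalized dry friction brings $x$ to the level $\rho=N^7$, along any choice of motion. There are absolute constants $c,C>0$ such that the following holds as $N\to\infty$.
\begin{itemize}
\item[A)] For each fixed $\beta\ge16$, with probability tending to one,
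\begin{gather*}
c\,\kappa^\beta\le\sup_{E(x)\ge N^\beta}\Big(\frac{T(x)}{\tau(x)}-1\Big)\le C\kappa^\beta,\\
c\,\frac{\kappa^{\beta/2}}\beta\le\sup_{E(x)\ge N^\beta}\Big|\frac{\rho(x)}{\tau(x)}-1\Big|\le C\,\frac{\kappa^{\beta/2}}\beta.
\end{gather*}
\item[B)] Let $E_N\ge N^{16}$. Then $\sup_{E(x)\ge E_N}|T(x)/\tau(x)-1|$ tends to zero in probability if and only if $\log E_N/\log N\to\infty$.
\item[C)] Let $\gamma_N\to0$. With probability tending to one, both $T(x)$ and $\tau(x)$ equal $(1+o(1))\sqrt{2\pi E(x)}$, uniformly over the states with $E(x)\ge N^{16}$ and $\max_j|x_j|\le\gamma_N|x|$.
\end{itemize}
\end{theorem}

\begin{proof}
If $E(x)\ge N^\beta$, then $\rho(x)\ge N^{\beta/2}$. So the upper bounds in A) follow from Theorem~\ref{upper} with $q=\lfloor\beta/2\rfloor-3$. The lower bounds follow from Theorem~\ref{lower} with the least admissible $m$ such that $2m-2>\beta$; it equals $\beta/2+O(1)$.

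For $E(x)\ge N^{16}$ the inequality $\tau(x)\le T(x)+O(N^7)$ gives $T(x)/\tau(x)\ge1-o(1)$. If $\log E_N/\log N\to\infty$, we apply the upper bound of A) with arbitrarily large $\beta$. Otherwise $E_N\le N^\beta$ for some $\beta$ along a subsequence, and the lower bound applies. This proves B). Assertion C) is Theorem~\ref{spread}.
\end{proof}

In other words, a small worst relative loss $\varepsilon$ requires, and is guaranteed by, an energy $N^\beta$ with $\beta=\log\varepsilon/\log\kappa+O(1)$. Up to a factor of order $\beta^2$, this loss is the square of the error of the approximation $\tau\approx\rho$ on which the feedback is built.

\end{document}
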